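# SYMMETRIZATION FOR MARTINGALES WITH LIMITED INFORMATION BETWEEN PAST AND FUTURE, WITH APPLICATION TO MAXIMUM LIKELIHOOD ESTIMATION FOR COUNTING PROCESSES

Claude

*Autonomous unpublished manuscript*

We extend the symmetrization inequality of empirical process theory to dependent observations, without stationarity, ergodicity or mixing. Let $I\ge\log n$ bound, with high probability, the information between past and future. For any class of functions bounded by 1, the expected supremum of the conditionally centered sums is at most $CI\log^5n$ times the ordinary Rademacher average of the observed sample, plus $C/n$. The power of $I$ is optimal. For Markov chains with $K$ states we prove a converse, with a factor polylogarithmic in $nK$. We apply the method to counting processes with a bounded compensator, bounded intensity ratios and a similar information bound. Up to powers of $I$ and $\log n$, the maximum likelihood estimator attains the rate given by the entropy at the observed jump points.

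*AMS subject classifications.* Primary 60E15, 60G42; secondary 62G05.

*Key words and phrases.* Counting process, decoupling, martingale, maximum likelihood, random entropy, symmetrization.

## 1. Introduction

For independent observations, uniform inequalities can be proved by bracketing or by symmetrization. Symmetrization needs only the size of the class at the points actually observed [Giné and Zinn (1984)]. Van de Geer (1995) carried bracketing over to martingales and obtained rates for maximum likelihood estimators. Her brackets must be predictable and must be assigned to the functions in a nonrandom way, and she notes that the resulting entropy can be hard to compute.

Other martingale results have restrictions of the same kind. They use nonrandom partitions or metrics [Levental (1989), Nishiyama (2000)], or covers by predictable processes [Rakhlin, Sridharan and Tewari (2015), Block, Dagan and Rakhlin (2021)]. Some restriction is needed, because decoupling inequalities fail in $\ell^\infty$ [Garling (1990), Cox and Geiss (2021)].

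We show that the restriction on the class can be replaced by a single number attached to the process. Suppose that the information between the past and the future of $X_1,\dots,X_n$ is at most $I\ge\log n$, in the sense of Definition 2.1. Then for every countable class $\mathscr G$ of functions bounded by 1,

$$\mathbb E\sup_{g\in\mathscr G}\Big|\sum_{t=1}^n\big(g(X_t)-\mathbb E(g(X_t)\mid X_{<t})\big)\Big|\le CI\log^5n\;\mathbb E\sup_{g\in\mathscr G}\Big|\sum_{t=1}^n\varepsilon_tg(X_t)\Big|+\frac Cn,\tag{1.1}$$

where the $\varepsilon_t$ are independent signs. The process may remember its past forever, provided it does not remember too much of it. For example, $I=\log(nK)$ will do for any Markov chain whose transition densities with respect to a probability measure are bounded by $K$.

Symmetrization has been proved before under weak dependence [Yu (1994), Mohri and Rostamizadeh (2008), Dagan, Daskalakis, Dikkala and Jayanti (2019)]. The closest results without mixing assume that each conditional law has a density bounded by $K$. They compare the data with an independent sample of size about $Kn\log n$ from the dominating measure [Haghtalab, Roughgarden and Shetty (2021), Block, Rakhlin and Shetty (2024)]. If the complexity of the class is bounded uniformly over all samples, the dependence on $K$ can be made logarithmic [Block, Dagan, Golowich and Rakhlin (2022)]. What is new in (1.1) is that the class is arbitrary and is measured on the observed sample alone. Section 5 shows that a bound on one-step densities cannot give this with logarithmic factors.

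Section 2 states the symmetrization inequalities and the converse for Markov chains. Section 3 gives a localized version for counting processes, which Section 4 applies to maximum likelihood. Examples are in Section 5 and concluding remarks in Section 6. The longer proofs are collected in the Appendix.

## 2. Martingale inequalities

Throughout, $n\ge3$ and $m=\lceil\log_2n\rceil+1$. The letter $C$ denotes universal constants, which may change from line to line. Random variables take values in standard Borel spaces. Classes $\mathscr G$ are countable, and $\|x\|_{\mathscr G}=\sup_{g\in\mathscr G}|x(g)|$. The $\varepsilon_t$ are fair signs, independent of each other and of everything else.

**Definition 2.1 (Memory).** Write $I_\alpha(U;V)\le I$ if there is a probability measure $Q$ such that
$$\mathbb P((U,V)\in E)\le e^I(P_U\otimes Q)(E)+\alpha\quad\text{for all measurable }E.$$
A sequence $Z_1,\dots,Z_n$ has *memory $I$ at lag $k$* if $I\ge k\vee\log n$ and $I_\alpha(Z_{\le s-k};Z_{>s})\le I$ for all $s$, with $\alpha=n^{-10}$.

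This is a version of the approximate max-information of Dwork et al. (2015). The condition holds if the log-density of $(U,V)$ with respect to $P_U\otimes Q$ exceeds $I$ with probability at most $\alpha$. It is preserved by taking functions of $U$ and of $V$, and by adjoining independent variables to either.

Call $Z_t=(W_t,\xi_t)$, $t=1,\dots,n$, a *sign sequence* if $\xi_t$ is a fair sign given $(Z_{<t},W_t)$. The covariates $W_t$ may depend on the past in any way. For $t\le s$, put
$$\mathscr H_t^s=\sigma(Z_{<t},W_t,Z_{>s}),\qquad u_t^s=\mathbb E(\xi_t\mid\mathscr H_t^s),\qquad D=1\vee\max_s\sum_{t\le s}(u_t^s)^2 .$$
The random variable $D\le n$ measures how many of the earlier signs are revealed by the future. The basic inequality holds for every sign sequence.

**Theorem 2.1.** *For every sign sequence, every bounded measurable $v$ with values in $\mathbb R^d$ and every convex function $\Phi$ on $\mathbb R^d$,*
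$$\mathbb E\,\Phi\Big(\sum_t\xi_tv(W_t)\Big)\le\mathbb E\,\Phi\Big(20m\sqrt D\sum_t\varepsilon_tv(W_t)\Big).$$

The proof, in the Appendix, erases random dyadic intervals of time. On each erased interval it adds a centered term, chosen so that the signs cancel on average.

The next lemma bounds $D$. It is a discrete form of the relation between drift and entropy in an enlarged filtration [Yor (1985)].

**Lemma 2.2.** *If $I_\alpha(Z_{\le s-k};Z_{>s})\le I$ for all $s$, then for $x\ge1$,*
$$\mathbb P(D>k+4I+12x)\le n(2e^{-x}+\alpha).$$
*In particular, a sign sequence with memory $I$ at any lag has $\mathbb P(D>125I)\le3n^{-9}$.*

**Proof.** Fix $s$ and let $\Pi=\prod_{t\le s-k}(1+\xi_tu_t^s)$. Under the product measure of Definition 2.1, the signs $\xi_t$, $t\le s-k$, remain fair given $\mathscr H_t^s$. So $\Pi$ has mean 1 under that measure, and $\mathbb P(\Pi>e^{I+x})\le e^{-x}+\alpha$.

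Under $\mathbb P$, writing $u=u_t^s$,
$$\mathbb E\big((1+\xi_tu)^{-1/2}\mid\mathscr H_t^s\big)\le\tfrac12\big(\sqrt{1+u}+\sqrt{1-u}\big)\le e^{-u^2/8}.$$
Hence $\sum_{t\le s-k}(u_t^s)^2\le4\log\Pi+8x$, except with probability $e^{-x}$. The remaining $k$ terms are at most 1 each. Take a union bound over $s$. □

Now let $X_1,\dots,X_n$ be any sequence, with $X_t$ constant for $t\le0$. Given $X$, draw $X_1',\dots,X_n'$ independently, with $X_t'$ having the conditional law of $X_t$ given $X_{<t}$. This is the decoupled tangent sequence [de la Peña and Giné (1999)], and we call its members *ghosts*. Write $g_t=g(t,X_{t-k},\dots,X_t)$, and let $g_t'$ be the same with $X_t$ replaced by $X_t'$. Put
$$d_t(g)=g_t-\mathbb E(g_t\mid X_{<t}),\qquad M(g)=\sum_td_t(g).$$

**Theorem 2.3.** *Suppose that $X$ has memory $I$ at lag 0, that $k\le I$, and that $|g|\le1$ for all $g\in\mathscr G$. Then*

$$\mathbb E\|M\|_{\mathscr G}\le C\sqrt I\,\log^{3/2}n\;\mathbb E\Big\|\sum_t\varepsilon_t(g_t-g_t')\Big\|_{\mathscr G}+\frac Cn,\tag{2.1}$$

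$$\mathbb E\|M\|_{\mathscr G}\le CI\log^5n\;\mathbb E\Big\|\sum_t\varepsilon_tg_t\Big\|_{\mathscr G}+\frac Cn.\tag{2.2}$$

Neither power of $I$ can be lowered (Section 5). For Markov chains, the Rademacher average is also a lower bound.

**Theorem 2.4.** *Let $X$ be a Markov chain with at most $K$ states, not necessarily homogeneous or irreducible. Let $k=1$, $|g|\le1$ for all $g\in\mathscr G$, and $R=\mathbb E\|\sum_t\varepsilon_td_t\|_{\mathscr G}$. Then*
$$\mathbb E\|M\|_{\mathscr G}\le C\log^6(nK)\,R+C/n,\qquad R\le C\log^9(nK)\,\mathbb E\|M\|_{\mathscr G}+C/n.$$

For these martingales, therefore, the geometry of the class along the observed path determines the expected supremum, up to logarithms and the remainder $C/n$. The proofs of both theorems are in the Appendix.

**Remark 2.1.** Variables known at time zero may be conditioned on. It then suffices that the memory bound holds under the conditional law.

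## 3. A uniform inequality for counting processes

Rates of convergence require a localized inequality. We use a quadratic penalty, as in Liang, Rakhlin and Sridharan (2015). For a sign sequence, put $|g|^2=\sum_tg(W_t)^2$.

**Theorem 3.1.** *There are universal constants $C_1,C_2$ with the following property. Let $\mathscr G$ be a class of bounded functions, let $\lambda,\delta>0$ and $D_0\ge1$, and let $B\in\sigma(Z)$ be an event on which:*

(i) *$D\le D_0$;*

(ii) *$\mathscr G$ contains a $\delta$-net for $|\cdot|$ with at most $e^H$ elements;*

(iii) *$\mathbb E_\varepsilon\sup\{\sum_t\varepsilon_t(g-f)(W_t):f,g\in\mathscr G,\ |g-f|\le\delta\}\le R$.*

*For $x\ge0$, put $\kappa=C_1m^4D_0/\lambda$ and $y=C_2(\lambda\delta^2+m\sqrt{D_0}\,R)+\kappa(H+x)$. Then*
$$\mathbb E\Big(\sup_{g\in\mathscr G}\Big[\sum_t\xi_tg(W_t)-\lambda|g|^2\Big]-y\Big)_+\le\kappa\big(2e^{-x}+n\mathbb P(B^c)\big).$$

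The net in (ii) may depend on the whole path in any way.

Let $N$ be a counting process on $[0,T]$ with continuous compensator $A$, and assume that $A_T\le n/8$. Let $Y$ be a predictable covariate. Functions are evaluated at $(t,Y_t)$.

Let $N'$ be an independent standard Poisson process run on the clock $A$. In the joint filtration, $N$ and $N'$ both have compensator $A$, and they have no common jumps. Let $\tau_i$ be the $i$th jump of $N+N'$. Put $W_i=(\tau_i,Y_{\tau_i})$, and let $\xi_i=1$ if the jump belongs to $N$ and $\xi_i=-1$ otherwise. If there is no $i$th jump, let $W_i$ be a point where all functions vanish and let $\xi_i$ be an independent sign.

Since $\mathbb E\int h\,dN=\mathbb E\int h\,dN'$ for bounded predictable $h$, the sign $\xi_i$ is fair given $\mathscr F_{\tau_i-}$. So $(W_i,\xi_i)_{i\le n}$ is a sign sequence. We call it the *merged sequence*.

**Definition 3.1 (Observed entropy).** Let $H\ge1$ be a nonrandom, nonincreasing function, and put
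$$\phi(b)=\inf_{0<x_0\le b/2}\Big\{x_0\sqrt n+\int_{x_0}^b\sqrt{H(x)}\,dx\Big\}.$$
Fix $b_*>0$ with $b_*^2\ge\phi(b_*)$. Let $B(\mathscr G)$ be the event that, for every $x\le b_*$, the class $\mathscr G$ can be covered by $e^{H(x)}$ balls of radius $x$ in $L_2(dN)$.

**Theorem 3.2.** *Suppose that $A_T\le n/8$, that the merged sequence has memory $I$ at some lag, and that $|g|\le L$ for all $g\in\mathscr G$, where $L\ge1$. Then*
$$\mathbb P\Big(\sup_{g\in\mathscr G}\Big[\int_0^Tg\,d(N-A)-\frac16\int_0^Tg^2dA\Big]\ge CLI^2\log^7n\;b_*^2\Big)\le Cn^{-3}+Cn^3\,\mathbb P(B(\mathscr G)^c).$$

Both theorems are proved in the Appendix.

**Remark 3.1.** Definition 3.1 involves only the values of the functions at the observed jumps. There are no brackets, no predictable approximations and no nonrandom map from functions to approximations.

## 4. Maximum likelihood for counting processes

Let $dA=a_0\,d\mu$, where $a_0$ belongs to a countable class $\mathscr A$ of nonnegative functions of $(t,Y_t)$. The log-likelihood ratio and the Hellinger process are
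$$L_T(a,a_0)=\int_0^T\log\frac a{a_0}\,dN-\int_0^T(a-a_0)\,d\mu,\qquad h_T^2(a,a_0)=\frac12\int_0^T(\sqrt a-\sqrt{a_0})^2d\mu .$$
Let $\hat a\in\mathscr A$ be any estimator with $L_T(\hat a,a_0)\ge0$, such as a maximum likelihood estimator. Put $g_a=\frac12\log((a+a_0)/2a_0)$, with $g_a=0$ where $a_0=0$, and let $\mathscr G=\{g_a:a\in\mathscr A\}$.

**Theorem 4.1.** *Suppose that $A_T\le n/8$, that the merged sequence has memory $I$ at some lag, and that $a\le e^La_0$ for all $a\in\mathscr A$, where $L\ge1$. With $b_*$ as in Definition 3.1,*
$$\mathbb P\big(h_T^2(\hat a,a_0)\ge CLI^2\log^7n\;b_*^2\big)\le Cn^{-3}+Cn^3\,\mathbb P(B(\mathscr G)^c).$$

**Proof.** Write $g=g_{\hat a}$ and $\bar h^2=h_T^2((\hat a+a_0)/2,a_0)=\frac12\int(e^g-1)^2dA$. Lemmas 4.1 and 4.2 of van de Geer (1995), which use only $L_T(\hat a,a_0)\ge0$, state that
$$\bar h^2\le\int_0^Tg\,d(N-A),\qquad h_T^2(\hat a,a_0)\le16\bar h^2.$$
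Since $g\ge-\frac12\log2$, we have $g^2\le\frac32(e^g-1)^2$, and so $\int g^2dA\le3\bar h^2$. Therefore
$$h_T^2(\hat a,a_0)\le32\Big[\int_0^Tg\,d(N-A)-\frac16\int_0^Tg^2dA\Big].$$
As $|g_a|\le L$ for all $a$, Theorem 3.2 applies. □

By dominated convergence, Theorems 3.2 and 4.1 also hold if $\mathscr G$ is uncountable but has a countable subclass that is sequentially dense for pointwise convergence.

## 5. Examples

The first three cases give bounds on the memory. The last two concern optimality.

**Case (i): a finite state.** Suppose that the law of $X_{>s}$ given $X_{\le s}$ depends only on a statistic with at most $K$ values. Taking for $Q$ the average of these $K$ laws gives memory $\log(nK)$ at lag 0. For an adaptive trial with $d$ treatments and binary responses, whose allocation rule uses only the current counts, one can take $K=(n+1)^{2d}$.

**Case (ii): bounded transition densities.** Let $X$ be a Markov chain of order $k\ge1$ whose transition densities with respect to a probability measure are bounded by $K$. Let $Q$ draw the next $k$ values from that measure and then follow the chain. This gives memory $k\log(nK)$ at lag 0.

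The same argument, with the uniform law on a cube, applies to any autoregression $X_t=f_t(X_{t-k},\dots,X_{t-1})+\eta_t$ in $\mathbb R^d$ with independent innovations. Suppose their densities are bounded by $n^c$ and $\mathbb P(\max_t\|X_t\|_\infty>n^c)\le n^{-10}$. Then $I\le C(1+c)kd\log n$. Gaussian random walks are included.

For a class of indicators, (2.2) then gives $\mathbb E\|M\|_{\mathscr G}\le CI\log^5n\,\sqrt n\;\mathbb E\sqrt{V+1}$. Here $V$ is the Vapnik–Chervonenkis dimension of the class restricted to the observed sample. The class itself may have infinite dimension.

**Case (iii): interacting individuals.** Let $S$ be a Markov jump process with $K$ states, possibly inhomogeneous, and let $Y_t=S_{t-}$. Let $N$ count transitions of given types, with intensity at most $n/(8T)$.

The merged sequence after step $s$ depends on its past only through $(\tau_s,S_{\tau_s})$. Given the first $s-1$ steps, this pair has a density at most $n/(4T)$ on $[0,T]\times\{1,\dots,K\}$, apart from one atom for the absence of a jump. So the memory is $\log(nK)$ at lag 1.

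For $n$ individuals moving between $d$ compartments at rates that depend on time and the counts, $K\le(n+1)^d$. This covers epidemics, and censoring that reacts to the number of failures. Suppose that the observed entropy is of order $(\sqrt n/x)^\gamma$ with $0<\gamma<2$, except with probability $o(n^{-3})$. For fixed $d$ and $L$, Theorem 4.1 gives
$$n^{-1/2}h_T(\hat a,a_0)=O_{\mathbb P}\big(n^{-1/(2+\gamma)}\log^{9/2}n\big).$$

**Case (iv): the power of $I$ in (2.2).** Let $\xi_1,\dots,\xi_r$ be independent fair signs, where $\log n\le r\le n$, and let $X_t=(\xi_1,\dots,\xi_{t\wedge r})$. By Case (i), the memory is at most $2r$. For $\theta\in\{-1,1\}^r$, put
$$g_t=1\{t\le r,\ \xi_{<t}=\theta_{<t},\ \xi_t\ne\theta_t\}.$$
Each function is nonzero at no more than one observation, so the Rademacher average is at most 1. The choice $\theta=\xi$ gives $\|M\|_{\mathscr G}\ge r/2$.

**Case (v): the power of $I$ in (2.1).** Divide time into $K$ periods of length $\ell=CK^2$, so that $n=K\ell$. For $t$ in period $i$ and $\theta\in\{-1,1\}^K$, choose labels $w_t(\theta_{<i})\in\{1,\dots,K\}$ such that two distinct prefixes share a label at no more than $2\ell/K$ times of that period. By Chernoff's bound, a random choice works with positive probability.

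Let the $\xi_t$ be independent fair signs, and let $\sigma_i=\pm1$ be the sign of their sum over period $i$. For $t$ in period $i$, put
$$W_t=w_t(\sigma_{<i}),\qquad X_t=(W_t,\xi_t),\qquad g_t=\xi_t\theta_i1\{W_t=w_t(\theta_{<i})\}.$$
The memory is at most $CK$ by Case (i). The choice $\theta=\sigma$ gives $\mathbb E\|M\|_{\mathscr G}\ge\sqrt{nK/2}$.

Now split the Rademacher sum at the end of the first period in which $\theta_i\ne\sigma_i$. By Doob's inequality, the first part contributes at most $C\sqrt n$. The second part is a maximum of $2^K$ sums with at most $2n/K$ nonzero terms each, so it also contributes at most $C\sqrt n$. This applies to both (2.1) and (2.2), so a factor of order $\sqrt K$ is needed.

Here $X_t$ takes only $2K$ values. Thus a bound $2K$ on the one-step densities does not yield symmetrization with a factor polylogarithmic in $nK$.

## 6. Concluding remarks

We make no claim that the powers of $\log n$ are optimal. The lower bound in Theorem 2.4 is proved only for finite-state Markov chains, and we do not know whether it holds for all sequences with small memory.

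Theorem 4.1 does not contain the theorem of van de Geer (1995), which needs neither a memory bound nor bounded intensity ratios and loses no logarithms. Her theorem restricts the way in which the class is approximated, whereas ours restricts the process. Cases (iv) and (v) show that the two restrictions cannot both be dropped from a symmetrization inequality.

## APPENDIX

By appending independent signs, with covariates at which all functions vanish, we may assume that $n=2^J$. This does not change $D$, and $m=J+1$. Write $x\preceq y$ if $\mathbb E\Phi(x)\le\mathbb E\Phi(y)$ for all convex $\Phi$.

We use three standard facts about independent signs [Ledoux and Talagrand (1991), Ledoux (2001)]. They are the contraction principle, Dudley's chaining bound, and the inequality $\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{C\theta^2\delta^2}$ for convex $\delta$-Lipschitz functions $F$.

A *block* of level $j\in\{0,\dots,J\}$ is a set of integers of the form $((i-1)2^j,i2^j]$. Write $\langle\cdot,\cdot\rangle_b$ and $|\cdot|_b$ for the Euclidean inner product and norm on a set $b$. For a block $b$ with right endpoint $s$ and $t\in b$, put $\mathscr H_t^b=\mathscr H_t^s$ and $u_t^b=u_t^s$. Let $\check u_t^b=u_t^{b'}$, where $b'$ is the half of $b$ containing $t$, and let $\check u_t^b=\xi_t$ if $b=\{t\}$. Then

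$$\mathbb E(\check u_t^b\mid\mathscr H_t^b)=u_t^b,\qquad|u^b|_b\le\sqrt D,\qquad|\check u^b|_b\le\sqrt{2D},\qquad|u^b-\check u^b|_b\le2\sqrt D.\tag{A.1}$$

The last bound holds because the difference vanishes on the right half of $b$. Also $u^b=0$ for the block of level $J$.

*Mark* each block of level $j$ with probability $p_j=1/(m+j+1)$, independently of everything else. Let $\mathscr B$ be the set of maximal marked blocks, and let $S$ be the set of times outside them. Define
$$c_t=2\xi_t\quad(t\in S),\qquad c_t=2m(u_t^b-\check u_t^b)\quad(t\in b\in\mathscr B).$$
For a set $\mathscr T$ of times, let $D_{\mathscr T}$ be defined like $D$, with the sums restricted to $\mathscr T$.

**Lemma A.1.** *Fix $Z$ and $\mathscr T$. Let $b$ have level $j$, and condition on no larger block containing $b$ being marked. Then each $t\in b$ lies in $S$ with probability $m/(m+j+1)\ge\frac12$. On $b$, the vector $c1_{\mathscr T}$ has mean $\frac{2m}{m+j+1}u^b1_{\mathscr T}$, and*
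$$c1_{\mathscr T}-\mathbb E(c1_{\mathscr T})\preceq\sigma_j\varepsilon,\qquad\sigma_j=10(m+j)\sqrt{D_{\mathscr T}}.$$
*In particular, $c1_{\mathscr T}\preceq20m\sqrt{D_{\mathscr T}}\,\varepsilon$ on $\{1,\dots,n\}$.*

**Proof.** For each $i\le j$, the maximal marked block containing $t$ has level $i$ with probability $p_i\prod_{i<l\le j}(1-p_l)=1/(m+j+1)$. This gives the first claim. The formula for the mean follows by telescoping.

We prove the ordering by induction on $j$. With probability $p=p_j$ the block is marked and the vector is nonrandom. Otherwise it equals its conditional mean plus a vector $\zeta\preceq\sigma_{j-1}\varepsilon$. This follows from the induction hypothesis and the independence of the two halves, and $\zeta=0$ if $j=0$.

Let $w$ be the marked value minus the unmarked mean. By (A.1), restricted to $\mathscr T$,
$$|w|\le(4m+2\sqrt2)\sqrt{D_{\mathscr T}}\le\sigma_j/\sqrt2.$$
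The centered vector is $(1-p)w$ with probability $p$, and $-pw+\zeta$ otherwise.

The compact convex set $\{\mathbb E(\psi(\varepsilon)\varepsilon):|\psi|\le1\}$ has support function $\mathbb E|\langle a,\varepsilon\rangle|$, which is at least $|a|/\sqrt2$ [Szarek (1976)]. So there is a $\psi$ with $|\psi|\le1$ and $\sigma_j\mathbb E(\psi\varepsilon)=(1-p)w$. We may take $\psi$ odd, so that $1\pm\psi$ are probability densities. Write $1=p(1+\psi)+p(1-\psi)+(1-2p)$ and apply Jensen's inequality twice:
$$\begin{aligned}\mathbb E\Phi(\sigma_j\varepsilon)&\ge p\Phi((1-p)w)+p\Phi(-(1-p)w)+(1-2p)\mathbb E\Phi(\sigma_j\varepsilon)\\&\ge p\Phi((1-p)w)+(1-p)\,\mathbb E\Phi\Big(-pw+\frac{1-2p}{1-p}\sigma_j\varepsilon\Big).\end{aligned}$$
Since $(1-2p)\sigma_j/(1-p)=\sigma_{j-1}$, the induction is complete. □

**Proof of Theorem 2.1.** Put $v_t=v(W_t)$. Given $Z$, each $t$ lies in $S$ with probability $\frac12$. Hence $\sum_t\xi_tv_t\preceq2\sum_{t\in S}\xi_tv_t$.

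Now fix the marks. If $t\in b\in\mathscr B$, then $v_t$ and $Z_S=(Z_r)_{r\in S}$ are $\mathscr H_t^b$-measurable. So $\mathbb E(c_tv_t\mid Z_S)=0$ by (A.1), and

$$\sum_t\xi_tv_t\preceq2\sum_{t\in S}\xi_tv_t\preceq\sum_tc_tv_t.\tag{A.2}$$

Apply Lemma A.1 given $Z$, with $\mathscr T=\{1,\dots,n\}$. □

The next lemma shows that ghosts add little information. Here $n$ is the original length, before any signs are appended.

**Lemma A.2.** *If $X$ has memory $I$ at lag 0, then for all $s$,*
$$I_\alpha\big((X,X')_{\le s};(X,X')_{>s}\big)\le CI\log n,\qquad\alpha=6n^{-9}.$$

**Proof.** Fix $s$, and let $Q$ be as in Definition 2.1. For $t>s$, let $P_t$ be the law of $X_t$ given $X_{<t}$, and let $Q_t$ be the corresponding one-step conditional law under $Q$. Put $\ell_t=\log(dP_t/dQ_t)$, with value $+\infty$ on the singular part, and $\Sigma_t=\sum_{s<r\le t}\ell_r(X_r)$.

Applying Definition 2.1 to the set where the density ratio exceeds $e^{I+1}$ gives $\mathbb P(\Sigma_t>I+1)\le2n^{-10}$. Since $\int e^{-\ell_t}dP_t\le1$, we also have $\mathbb P(\Sigma_{t-1}<-10\log n)\le n^{-10}$. With $a=I+1+10\log n$, it follows that
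$$\mathbb P(\ell_t(X_t')>a)=\mathbb P(\ell_t(X_t)>a)\le3n^{-10}.$$

Put $\theta=1/(9a)$. We claim that for all $y\in(-\infty,\infty]$,
$$e^{\theta y}1\{y\le a\}+e^{-2\theta y}\le2+\theta(e^{-y}-1).$$
This is clear for $y>a$. Otherwise it reads $\chi(\theta y)+\chi(-2\theta y)\le\theta\chi(-y)$, where $\chi(y)=e^y-1-y$. For $y\le0$, the left side is at most $5\theta^2\chi(-y)$. For $0\le y\le a$, it is at most $3\theta^2y^2$, while $\chi(-y)\ge y^2/(2+y)\ge y^2/(3a)$. This proves the claim.

Thus the $P_t$-integrals of $e^{\theta\ell_t}1\{\ell_t\le a\}$ and $e^{-2\theta\ell_t}$ have sum at most 2, and hence product at most 1. Therefore
$$\mathbb E\prod_{t>s}e^{\theta\ell_t(X_t')-2\theta\ell_t(X_t)}1\{\ell_t(X_t')\le a\}\le1.$$
Except with probability $6n^{-9}$, we obtain
$$\sum_{t>s}\big(\ell_t(X_t)+\ell_t(X_t')\big)\le3(I+1)+90a\log n.$$
The left side is the log-density of the future pairs with respect to the law generated by the kernels $Q_t\otimes Q_t$. □

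To remove the ghosts, we construct a second realization in which some signs are reversed while their covariates are kept.

**Lemma A.3.** *Let $Z$ be a sign sequence with $\mathbb P(D>D_0)\le Cn^{-8}$, where $1\le D_0\le n$. There exist a copy $\tilde Z$ of $Z$, a random set $\mathscr T$, an event $G\in\sigma(Z)$ and a number $q$ with $1/q\le CD_0\log^2n$, such that:*

(i) *$\tilde Z_t=(W_t,-\xi_t)$ for $t\in\mathscr T$;*

(ii) *$\mathbb P(G^c)\le Cn^{-4}$, and $q_t:=\mathbb P(t\in\mathscr T\mid Z)\ge q$ on $G$ for all $t$;*

(iii) *$\mathbb P(G\cap\{D_{\mathscr T}>8\log n\})\le2n^{-7}$.*

**Proof.** For $t\in b$, put $e_t^b=1\{|\check u_t^b|>\frac12,\ D\le D_0\}$. By (A.1), $\sum_{t\in b}e_t^b\le8D_0$. Let $\Sigma_b=\sum_{t\in b}\mathbb E(e_t^b\mid\mathscr H_t^b)$. The $\sigma$-fields increase in $t$, so expanding the power and conditioning successively gives $\mathbb E\Sigma_b^p\le p!(8D_0)^p$. Hence $\mathbb E\exp(\Sigma_b/16D_0)\le2$.

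Call a value of $Z$ *good* if $D\le D_0$ and $\Sigma_b\le128D_0\log n$ for all $b$, and *bad* otherwise. Then $\mathbb P(Z\text{ is bad})\le Cn^{-7}$.

We run a Metropolis-type process on the space of sequences, started at $Z$. Each pair $(t,b)$ with $t\in b$ has an independent Poisson clock of rate 1. When it rings, propose a new sequence from the conditional law given $\mathscr H_t^b$, evaluated at the current sequence. Accept if $e_t^b=1$ for the current sequence or for the proposal. The two sequences are exchangeable and the rule is symmetric, so every step preserves the law of $Z$.

Say that an accepted move $(t,b)$ *touches* the times $t'\in b$ with $t'\ge t$. It leaves $W_t$ and all untouched coordinates unchanged. In a good state, two things hold.

- Any given time is touched at rate at most $\Gamma=m(8+128\log n)D_0$.
- For each $t$, moves $(t,b)$ that reverse $\xi_t$ occur at rate at least $\frac14$. Indeed, along the blocks containing $t$, the values pass from $|\xi_t|=1$ to 0. So some $b$ has $|\check u_t^b|>\frac12\ge|u_t^b|$. This move is always accepted, and it reverses $\xi_t$ with probability at least $\frac14$.

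Let $\tilde Z$ be the state at time $\tau=1/(4\Gamma)$. Let $\mathscr T$ consist of the times $t$ that have been touched exactly once, by a move $(t,b)$ that reversed $\xi_t$. Then (i) holds.

Let $\beta$ be the conditional probability, given $Z$, of visiting a bad state by time $\tau$, and put $G=\{\beta\le\tau/100\}$. By stationarity, $\mathbb E\beta\le C(1+nm\tau)n^{-7}$. So $\mathbb P(G^c)\le Cn^{-4}$.

Stop the process at its first bad state. Given $Z$, the first touch of $t$ is a reversal before time $\tau$ with probability at least $\frac\tau4(1-\Gamma\tau-\beta)$. A second touch then follows with conditional probability at most $\Gamma\tau$. Hence, on $G$,
$$q_t\ge\frac\tau4(1-\Gamma\tau-\beta)(1-\Gamma\tau)-\beta\ge\frac\tau8=:q.$$

Finally, $\mathscr T$ is contained in the set of $t$ for which some clock $(t,b)$ has rung. That set is independent of $Z$ and contains each $t$ independently, with probability at most $m\tau\le1/(32D_0)$. On $G$ we have $D\le D_0$. So $\exp\sum_{t\le s,\,t\in\mathscr T}(u_t^s)^2$ has conditional mean at most 2 for each $s$, which gives (iii). □

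**Proof of Theorem 2.3.** Take independent fair signs $\xi_t$. Let $W_t$ consist of $t$, the values $X_{t-k},\dots,X_{t-1}$, and the pair $(X_t,X_t')$ in this order if $\xi_t=1$ and in reverse order otherwise. Given the past, $X_t$ and $X_t'$ are independent with the same law, so this is a sign sequence. Moreover, $g_t-g_t'=\xi_tv(W_t)$ for a function $v$ determined by $g$.

The variables $Z_{>s}$ are functions of $(X,X',\xi)_{>s-k}$. Lemmas A.2 and 2.2 therefore give $\mathbb P(D>D_0)\le Cn^{-8}$, with $D_0=n\wedge CI\log n$. Since $M=\mathbb E(\sum_t(g_t-g_t')\mid X)$, Theorem 2.1 gives (2.1). The event $\{D>D_0\}$ contributes at most $C/n$.

For (2.2), let $R=\mathbb E\|\sum_t\varepsilon_tg_t\|_{\mathscr G}$. By (A.2),
$$\mathbb E\|M\|_{\mathscr G}\le\mathbb E\Big\|\sum_tc_t\xi_tg_t\Big\|_{\mathscr G}+\mathbb E\Big\|\sum_tc_t\xi_tg_t'\Big\|_{\mathscr G}.$$
By Lemma A.1, the first term is at most $20m\sqrt{D_0}\,R+C/n$.

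For the second, apply Lemma A.3 independently of the marks. Let $\tilde g_t$ be the value of $g_t$ in the sequence $\tilde Z$. Reversing $\xi_t$ exchanges the observation and its ghost, so

$$g_t'=\mathbb E\big(q_t^{-1}1\{t\in\mathscr T\}\,\tilde g_t\mid Z\big)\quad\text{on }G.\tag{A.3}$$

Use Jensen's inequality, then Lemma A.1 given $(Z,\tilde Z,\mathscr T)$, and then the contraction principle. Since $|c_t|\le4m$, the second term is at most
$$\frac{20m}q\,\mathbb E\Big(1_G\sqrt{D_{\mathscr T}}\,\Big\|\sum_t\varepsilon_t\tilde g_t\Big\|_{\mathscr G}\Big)+4mn\,\mathbb P(G^c)\le CD_0\log^{7/2}n\;R+\frac Cn.$$
Here we used (iii) and the fact that $\tilde Z$ has the law of $Z$. This proves (2.2). □

We record a consequence of (A.3) and the contraction principle. Under the hypothesis of Lemma A.3, if the sums below are bounded by $\Xi$, then

$$\mathbb E\Big\|\sum_t\varepsilon_tg_t'\Big\|_{\mathscr G}\le\frac1q\,\mathbb E\Big\|\sum_t\varepsilon_tg_t\Big\|_{\mathscr G}+Cn^{-4}\Xi.\tag{A.4}$$

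The same argument gives (A.4) with $g_t$ and $g_t'$ interchanged.

**Proof of Theorem 2.4.** The first inequality is (2.2) for the class of centered functions $d_t/2$, with $I=\log(nK)$.

For the second, append constant steps so that $n=2^J\ge K$. Write $V=\mathbb E\|M\|_{\mathscr G}$, and let $\mathbb E_t$ denote conditioning on $X_{\le t}$.

*Decomposition.* For a block $b=(r,s]$ of level $j\ge1$, put $M_b=\sum_{t\in b}d_t$ and
$$\zeta_b=(X_r,X_{(r+s)/2},X_s),\qquad\Delta_b(\zeta_b)=\mathbb E(M_b\mid\zeta_b)-\mathbb E(M_b\mid X_r,X_s).$$
Add one further level, with the single block $(0,n]$, $\zeta_b=(X_0,X_n)$ and $\Delta_b=\mathbb E(M\mid\zeta_b)$. By the Markov property, $M=\sum_b\Delta_b$ and $\mathbb E_r\Delta_b=0$. Hence $d_t=\sum_{b\ni t}(\mathbb E_t-\mathbb E_{t-1})\Delta_b$.

Fix one of these $m$ levels, and let $b$ range over its blocks. For $j\ge1$, the $\Delta_b$ are independent and centered given the chain at the endpoints of the blocks. Their sum is a difference of two conditional expectations of $M$. Ordinary symmetrization therefore gives, with new independent signs $\eta_b$,

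$$\mathbb E\Big\|\sum_b\eta_b\Delta_b(\zeta_b)\Big\|_{\mathscr G}\le4V.\tag{A.5}$$

For the added level, (A.5) is Jensen's inequality. Put
$$\pi_t(z)=\mathbb P(\zeta_b=z\mid X_{\le t}),\qquad k_b(z)=\sum_{t\in b}\varepsilon_t(\pi_t(z)-\pi_{t-1}(z)).$$
The contribution of this level to $\sum_t\varepsilon_td_t$ is $\sum_b\sum_zk_b(z)\Delta_b(z)$. Its law is unchanged if each $k_b$ is multiplied by $\eta_b$.

*Size of $k_b$.* Burkholder's (1966) weak type inequality for martingale transforms gives $\mathbb P_r(|k_b(z)|>x)\le C\pi_r(z)/x$. Also $\mathbb E_rk_b(z)^2\le\pi_r(z)$. Integrating,
$$\mathbb E_r|k_b(z)|\le C\pi_r(z)\log(e/\pi_r(z)).$$
At most $n^2$ values of $z$ are possible, so $\mathbb E_r\|k_b\|_1\le C\log n$.

The same bound holds for the part of $k_b$ after any stopping time, and the increments have $\ell_1$-norm at most 2. By Doob's inequality, each further displacement of size $C\log n$ has conditional probability at most $\frac12$. Thus $\mathbb P(\|k_b\|_1>\kappa)\le n^{-10}$ for $\kappa=C\log^2n$.

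Put $k_b^*(z)=k_b(z)1\{\|k_b\|_1\le\kappa,\ \pi_r(z)\ge n^{-10}\}$. Then $\mathbb E_r|k_b^*(z)|\le\kappa\pi_r(z)$ and $\mathbb E\|k_b-k_b^*\|_1\le Cn^{-7}$.

Let $\zeta_b^*=z$ with conditional probability $|k_b^*(z)|/\kappa$, and otherwise let $\zeta_b^*$ be a point where $\Delta_b=0$. Since $\sum_b\sup_z\|\Delta_b(z)\|_{\mathscr G}\le4n$, Jensen's inequality bounds the expected norm of the contribution of this level by

$$\kappa\,\mathbb E\Big\|\sum_b\eta_b\Delta_b(\zeta_b^*)\Big\|_{\mathscr G}+Cn^{-5}.\tag{A.6}$$

*Comparison of $\zeta^*$ with $\zeta$.* Consider the sequence $(\zeta_b,\zeta_b^*)_b$ together with its ghosts, extended to length $n$. Its future depends on its past only through the current state of $X$. So Lemma 2.2 gives $D_0\le C\log n$, and (A.4) holds with $1/q\le C\log^3n$.

First use (A.4) to replace $\zeta^*$ by its ghosts. Given the real sequence, the ghosts are independent. The ghost of $\zeta_b^*$ equals $z$ with probability at most $\pi_r(z)$, so it can be realized by randomly deleting the ghost of $\zeta_b$. Deleting terms does not increase a Rademacher average. Then use (A.4) again to pass from the ghosts of $\zeta$ to $\zeta$ itself.

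By (A.5), the bound (A.6) is at most $4\kappa q^{-2}V+Cn^{-2}$. Summing over the $m$ levels gives $R\le C\log^9n\;V+C/n$. □

**Proof of Theorem 3.1.** Replacing $g$ by $\lambda g$, we may assume that $\lambda=1$. Write $g_t=g(W_t)$, and put
$$\Lambda=4m\sqrt{D_0},\qquad\rho=50m\Lambda,\qquad\eta=\rho^{-2},\qquad e_0=\Lambda/\rho=1/(50m),\qquad\kappa=2\rho^2.$$
For $t\in b$, let $g_t^b=g_t1\{\sum_{r\in b,\,r\le t}g_r^2\le4\rho^2\}$. This is $\mathscr H_t^b$-measurable, and $|g^b|_b\le2\rho$. Define
$$U(g)=2\sum_{t\in S}(\xi_tg_t-g_t^2)+\sum_{b\in\mathscr B}\langle c,g^b\rangle_b,\qquad U=\sup_gU(g).$$
By the two applications of Jensen's inequality in (A.2), it suffices to bound $\mathbb E(U-y)_+$. We always have $U\le n/2+8mn\rho\le n\kappa$, which accounts for $B^c$. From now on fix $Z\in B$. Then $|c|_b\le\Lambda$ for $b\in\mathscr B$.

*Reduction to the net.* Let $f$ be a point of the net with $|g-f|\le\delta$. Call a block *heavy* if $|f|_b>\rho$, and *light* otherwise. For heavy $b\in\mathscr B$,
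$$\langle c,g^b\rangle_b\le2\Lambda\rho\le3\Lambda\rho+\langle c,g-f\rangle_b+e_0|g-f|_b^2.$$
For light $b\in\mathscr B$, either $g^b=g$ on $b$, or $|g-f|_b>\rho$ and hence $|g|_b\le2|g-f|_b$. In both cases
$$\langle c,g^b\rangle_b\le\langle c,f\rangle_b+\langle c,g-f\rangle_b+2e_0|g-f|_b^2.$$
On $S$, use $-2g_t^2\le-f_t^2+2(g_t-f_t)^2$. Altogether,

$$U(g)\le U^*(f)+\langle c,g-f\rangle+2\delta^2,\tag{A.7}$$

where
$$U^*(f)=\sum_{t\in S}(c_tf_t-f_t^2)+\sum_{b\in\mathscr B\text{ light}}\langle c,f\rangle_b+3\Lambda\rho\,\#\{b\in\mathscr B\text{ heavy}\}.$$

*One point of the net.* We show that $\mathbb Ee^{\eta U^*(f)}\le2$. Let $\Psi_b$ be the corresponding exponential moment for the part of $U^*(f)$ coming from $b$, given that no larger block containing $b$ is marked.

If $b$ is light, this part is $\langle c,f\rangle_b-|f|_{S\cap b}^2$. Lemma A.1 gives
$$\mathbb Ee^{2\eta\langle c,f\rangle_b}\le e^{e_0+50e_0^2}\le e^{2e_0}.$$
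The variable $\eta|f|_{S\cap b}^2$ lies in $[0,1]$ and has mean at least $\eta|f|_b^2/2$. So $\mathbb E\exp(-2\eta|f|_{S\cap b}^2)\le\exp(-0.4\eta|f|_b^2)$. By the Cauchy–Schwarz inequality,
$$\Psi_b\le\exp\big(e_0-\eta|f|_b^2/5\big).$$

Put $\theta_{-1}=\frac16$ and $\theta_j=(1-p_j)\theta_{j-1}-4e_0$. Then $\frac16\ge\theta_j\ge\frac1{12}-4me_0>0$. We claim that $\Psi_b\le1-\theta_j$ for every heavy block of level $j$.

If $b$ is marked, the exponential equals $e^{3e_0}$. If it is not, its conditional mean is at most $e^{2e_0}(1-\theta_{j-1})$, for one of the following reasons.

- If $b=\{t\}$, then $\eta(2|f_t|-f_t^2)\le-\frac12$.
- If both halves are light, the mean is at most $e^{2e_0-1/5}$.
- If a half is heavy, the bound follows by induction.

Hence $\Psi_b\le e^{3e_0}(1-(1-p_j)\theta_{j-1})\le1-\theta_j$. The largest block, whether light or heavy, therefore has $\Psi_b\le2$.

*Conclusion.* It follows that $\mathbb E\exp(\eta\max_fU^*(f))\le2e^H$. By Lemma A.1, condition (iii) and concentration of convex Lipschitz functions,
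$$\mathbb E\exp\Big(\eta\sup_{|g-f|\le\delta}\langle c,g-f\rangle\Big)\le\exp\big(5\eta\Lambda R+C\eta^2\Lambda^2\delta^2\big).$$
Since $\eta\Lambda^2\le1$, (A.7) and the Cauchy–Schwarz inequality give
$$\mathbb Ee^{U/\kappa}\le\sqrt2\,\exp\big(H/2+(5\Lambda R+C\delta^2)/\kappa\big).$$
Now use $(U-y)_+\le\kappa e^{(U-y)/\kappa}$. □

**Proof of Theorem 3.2.** Let $\Theta$ be the supremum in the theorem. Put $\lambda=1/(24L)$ and $\bar g=g+2\lambda g^2$. For $|g|\le L$, the map $g\mapsto\bar g$ is $\frac76$-Lipschitz and $\bar g^2\le2g^2$. Hence
$$g\le\bar g-\lambda\bar g^2,\qquad-g-g^2/6\le-\bar g-\lambda\bar g^2.$$
Given the data, $N'$ has mean measure $A$, and each term $\pm\bar g-\lambda\bar g^2$ is at most $6L$. Therefore

$$\Theta\le\mathbb E\Big(\sup_g\Big[\sum_{i\le n}\xi_i\bar g(W_i)-\lambda|\bar g|^2\Big]+6L(N_T+N_T'-n)_+\ \Big|\ \text{data}\Big).\tag{A.8}$$

The last term has mean at most $6Le^{-n}\mathbb Ee^{N_T+N_T'}\le6Le^{-n/2}$.

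By Lemma 2.2, we may apply Lemma A.3 with $D_0=n\wedge125I$. Take $\lceil5q^{-1}\log n\rceil$ conditionally independent copies of $\tilde Z$. Together with $Z$, this gives $r$ sequences, where $\log n\le r\le CD_0\log^3n$.

Except with probability $Cn^{-4}$, every $W_i$ occurs at position $i$ with sign $+1$ in at least one of these sequences. Except with probability $r\,\mathbb P(B(\mathscr G)^c)$, each sequence satisfies the entropy bound of Definition 3.1 on its points with sign $+1$.

Intersect the $r$ coverings and choose one function from each nonempty cell. For every $x\le b_*$, this gives a $3\sqrt r\,x$-net of $\{\bar g\}$ for the norm $|\cdot|$, with at most $e^{rH(x)}$ elements.

Since $b_*^2\ge\phi(b_*)\ge\frac12b_*\sqrt{H(b_*)}$, we have $H(b_*)\le4b_*^2$ and $b_*\ge\frac12$. With Dudley's bound, the conditions of Theorem 3.1 therefore hold for $\{\bar g\}$ with
$$\delta=3\sqrt r\,b_*,\qquad H=4rb_*^2,\qquad R=Cr\phi(b_*)\le Crb_*^2,$$
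outside an event of probability at most $Cn^{-4}+r\,\mathbb P(B(\mathscr G)^c)$.

Take $x=3\log n$. Then $y+\kappa\le CLI^2\log^7n\;b_*^2$. By (A.8), Jensen's inequality and Theorem 3.1,
$$\mathbb P(\Theta\ge y+\kappa)\le\kappa^{-1}\mathbb E(\Theta-y)_+\le Cn^{-3}+nr\,\mathbb P(B(\mathscr G)^c).$$
Finally, $r\le Cn^2$. □
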